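# Approximating Robust Contaminant Sensor Placement on Planar and General Water Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the robust sensor placement model of Carr et al. Water follows one known flow pattern, and attack weights and populations vary within a fixed proportion of their central values, subject to constant sums. The worst-case exposure of a placement is then the value of a bilinear program. We give a randomized polynomial-time approximation scheme for this program on networks that exclude a fixed minor. On planar networks with $n$ junctions, the scheme leads to a placement whose worst-case exposure is within a factor $1+\gamma$ of the best achievable with $k$ sensors, using $O(\gamma^{-1}k\log^2 n)$ sensors. General networks admit nothing comparable. For every fixed $\eta>0$, unless NP ⊆ ZPP, no deterministic polynomial-time algorithm comes within a factor $n^{1-\eta}$ of the optimum, even with $2^{(\log n)^{1-\eta}}k$ sensors. This holds at every uncertainty level, on acyclic networks of maximum degree three with uniform central values. On those networks, placing no sensors is already an $n$-approximation.

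## 1 Introduction

A water utility must choose sensor locations without knowing where a contaminant will enter or who will be drinking. Berry et al. [4] formulated this choice as an integer program. Carr et al. [7] made the program robust by letting attack weights and populations range over intervals with fixed totals. When both vectors are uncertain, the objective is the maximum of a bilinear function. They proved that computing this maximum is NP-hard when the relative interval radius $\varepsilon$ is close to one, and they gave a McCormick relaxation with a stated guarantee of $1+\varepsilon^2$. They left open how to optimize the placement itself. Their experiments on two real networks were much more encouraging than their hardness result, which suggests that the structure of the network matters.

Related problems without uncertainty are usually approximated by allowing extra sensors. With one attack site, a constant factor more sensors gives a constant-factor guarantee [12]. In undirected graphs with a random attack site, a polylogarithmic factor suffices [3]. In directed networks, multicut rounding needs a factor $n^{1/3+o(1)}$ in general [5] and $O(\log^2 n)$ in the planar case [13]. Exactly bounding the reach of every node is W[2]-hard on acyclic graphs [10]. Directed multicut is very hard to approximate [8], but its instances single out a list of pairs, whereas the sensor model weights all pairs by a product.

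We obtain three results for a single flow pattern and proportional intervals:

- **evaluation on minor-free networks**: the bilinear program has a randomized approximation scheme at every uncertainty level (Theorem 1);
- **placement on planar networks**: the full min-max model can be solved to within $1+\gamma$ with $O(\gamma^{-1}\log^2 n)$ times as many sensors (Theorem 2); and,
- **placement on general networks**: with uniform central values, improving polynomially on the trivial ratio $n$ with $n^{o(1)}$ times as many sensors would give a subpolynomial approximation for acyclic directed multicut (Theorem 3). The converse also holds. The standard relaxation has a corresponding unconditional gap (Theorem 4).

The first two results rest on an exchange identity. If two contaminant paths meet, their endpoints can be exchanged, and the product of their weights does not change. This lets us split the objective into a dense part and a part with small separators. We then combine exhaustive sampling [2], separators for intersection graphs [14, 15], and the round-or-cut method [6]. Without uncertainty, Theorem 2 follows directly from [13]. What is new is that bilinear uncertainty costs only a factor $1+\gamma$.

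The third result hides many copies of a multicut instance in one network. We borrow a coordinate-swapping device from the dense Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [1]. Their bound on missing edges [1, Theorem 3.9] limits what one layer of copies can do. We reach the optimal exponent by arranging many layers according to a mixing protocol from thermodynamics [9].

Section 2 defines the models. Section 3 treats planar and minor-free networks, and Section 4 treats general networks. Section 5 discusses what remains open.

## 2 Robust Models with Extra Sensors

A network is a directed acyclic graph $G=(V,E)$ with $n$ junctions. Its arcs are pipes, oriented by the flow. A *placement* is a set $S\subseteq E$ of pipes that carry sensors. Let $x_{ij}(S)=1$ if some directed path from $i$ to $j$ avoids $S$, and let $x_{ij}(S)=0$ otherwise. The attacked junction counts as contaminated, so $x_{ii}(S)=1$.

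The central attack weights $\hat\alpha$ and populations $\hat\delta$ are nonnegative rational vectors, each scaled to sum to one. For $\varepsilon\in[0,1]$, let

$$\mathcal P(\hat c,\varepsilon)=\Big\{c:(1-\varepsilon)\hat c\le c\le(1+\varepsilon)\hat c,\ \sum_i c_i=1\Big\}.$$

The *worst-case exposure* of $S$ and the optimum for a budget $k\ge1$ are

$$F(S)=\max_{\alpha\in\mathcal P(\hat\alpha,\varepsilon),\ \delta\in\mathcal P(\hat\delta,\varepsilon)}\alpha^{\mathsf T}x(S)\,\delta,\qquad \mathrm{OPT}(k)=\min_{|S|\le k}F(S).\tag{1}$$

This is the bilinearly weighted model of [7]. Fixing $\alpha$ or $\delta$ at its central value gives their linearly weighted and unweighted models. We always compare a placement with $\mathrm{OPT}(k)$, even when it has more than $k$ sensors.

Let $r(S)=\sum_{i,j}x_{ij}(S)$. If the central values are uniform, then in all three models

$$r(S)/n^2\le F(S)\le \min\{1,\ 4r(S)/n^2\}.\tag{2}$$

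Since $r(S)\ge n$, every placement is then within a factor $n$ of optimal.

The standard relaxation is the polytope $K$ of points $(y,x)\in[0,1]^E\times[0,1]^{V\times V}$ such that

$$\sum_e y_e\le k,\qquad x_{ii}=1,\qquad x_{ij}\ge x_{il}-y_{lj}\quad\text{for all } i\in V,\ (l,j)\in E.$$

Write $d_y$ for directed distance with pipe lengths $y$. For a given $y$, the smallest feasible $x$ is $x_{ij}=\max\{0,1-d_y(i,j)\}$.

## 3 Planar Networks

Fix $t$, and suppose that the undirected graph underlying $G$ has no $K_t$ minor. Planar networks satisfy this with $t=5$. Fix a placement $S$ and write $x=x(S)$. If $\hat\alpha^{\mathsf T}x\hat\delta=0$, then $F(S)=0$. Otherwise define

$$A_{ij}=\frac{\hat\alpha_i\hat\delta_jx_{ij}}{\hat\alpha^{\mathsf T}x\hat\delta},\qquad \mu_i=\sum_jA_{ij},\qquad \nu_j=\sum_iA_{ij}.$$

Thus $A$ is a probability distribution on pairs, with marginals $\mu$ and $\nu$.

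### 3.1 Decomposing the Exposure Matrix

For each pair with $A_{ij}>0$, choose a directed path from $i$ to $j$ that avoids $S$. Two pairs *meet* if their paths share a junction. Let $\omega_{ij}$ be the total $A$-weight of the pairs that meet $(i,j)$, including $(i,j)$ itself.

**Lemma 1** *Every pair with $A_{ij}>0$ satisfies $A_{ij}\,\omega_{ij}\le\mu_i\nu_j$.*

*Proof* If $(i',j')$ meets $(i,j)$, we can change paths at a common junction, so $x_{ij'}=x_{i'j}=1$. The weights are products, so $A_{ij}A_{i'j'}=A_{ij'}A_{i'j}$. Summing over the pairs that meet $(i,j)$ gives

$$A_{ij}\,\omega_{ij}\le\sum_{i',j'}A_{ij'}A_{i'j}=\mu_i\nu_j.\qquad\square$$

For pairs that meet few others, we use the following separator theorem. It is due to Lee [15], and the algorithmic form follows from Korhonen and Lokshtanov [14].

> There is a constant $c_t\ge1$ with the following property. Take a family of connected subgraphs of a $K_t$-minor-free graph, and suppose its intersection graph has $e$ edges. In randomized polynomial time, one can find at most $c_t\sqrt e$ members whose removal leaves each component of the intersection graph with at most two thirds of the members.

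For $\gamma\in(0,1)$, put $\beta=\gamma^3/2$ and $\tau=\beta\gamma^2/(36c_t^2)$.

**Lemma 2** *In randomized time polynomial in the input size and $1/\gamma$, one can find disjoint subsets of $V$, called zones, and nonnegative matrices with $A=D+Z+R$, such that:*

1. *$D_{ij}\le\mu_i\nu_j/\tau$ for all $i,j$;*
2. *$Z_{ij}>0$ only if $i$ and $j$ lie in the same zone;*
3. *every zone $Y$ has $\hat\alpha(Y)+\hat\delta(Y)\le\gamma^2$; and,*
4. *the entries of $R$ sum to at most $3\gamma$.*

*Proof* Put into $D$ the entries with $\omega_{ij}\ge\tau$. Lemma 1 gives property 1.

Let $N=\lceil n^2/\gamma\rceil$. Represent each remaining pair by $\lfloor NA_{ij}\rfloor$ copies of its path, called tokens, each of weight $1/N$. The weight lost in rounding is at most $\gamma$, and we put it into $R$. There are at most $N$ tokens, and each intersects fewer than $\tau N$ others.

While some component of the intersection graph has $z>\beta N$ tokens, remove a separator from it. The separator has at most $c_t\sqrt{z\tau N}$ tokens, so we charge $c_t\sqrt{\tau N/z}$ to each token of the component. The sizes of the successive components containing a given token shrink by a factor of at least $3/2$. Its total charge is therefore at most

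$$\frac{c_t\sqrt{\tau/\beta}}{1-\sqrt{2/3}}\le 6c_t\sqrt{\tau/\beta}=\gamma.$$

Hence the removed tokens weigh at most $\gamma$. We put them into $R$.

Each final component has weight at most $\beta$, and different components cover disjoint sets of junctions. At most $2/\gamma^2$ of these sets violate property 3. Their tokens weigh at most $2\beta/\gamma^2=\gamma$, and we put them into $R$ as well. The other sets are the zones, and their tokens form $Z$. □

### 3.2 Approximating the Inner Maximization

Substitute $\alpha_i=\hat\alpha_i(1+\varepsilon u_i)$ and $\delta_j=\hat\delta_j(1+\varepsilon v_j)$. After division by $\hat\alpha^{\mathsf T}x\hat\delta$, the inner problem in (1) is to maximize

$$f(u,v)=1+\varepsilon(\mu\cdot u+\nu\cdot v)+\varepsilon^2u^{\mathsf T}Av$$

subject to

$$u,v\in[-1,1]^V,\qquad\hat\alpha\cdot u=\hat\delta\cdot v=0.\tag{3}$$

Let $(u^*,v^*)$ be optimal, with value $f^*\ge f(0,0)=1$.

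The algorithm computes the decomposition of Lemma 2. It samples $q=\lceil(\tau\gamma)^{-2}\rceil$ junctions $j_1,\dots,j_q$ independently from $\nu$. For every sign vector $b\in\{-1,1\}^q$ it performs the following steps, and it keeps the best result.

1. **Estimate.** Set $e_i=\frac1q\sum_{l=1}^q D_{ij_l}b_l/\nu_{j_l}$ for every $i$.
2. **Solve.** By linear programming, find $(u,v)$ that maximizes over (3) the concave function
$$\Phi(u,v)=1+\varepsilon(\mu\cdot u+\nu\cdot v)+\varepsilon^2\Big(e\cdot u-\|Dv-e\|_1+\sum_{i,j}Z_{ij}\big(1-|u_i-v_j|\big)\Big).$$
3. **Round.** For each zone, draw an independent uniform threshold in $[-1,1]$. Inside the zone, replace each $u_i$ and $v_j$ by $1$ if it is at least the threshold, and by $-1$ otherwise. Leave the coordinates outside the zones unchanged. Call the result $(u',v')$.
4. **Repair.** With $\xi=\hat\alpha\cdot u'$, set $u''_i=(u'_i-\xi)/(1+|\xi|)$. Define $v''$ in the same way from $v'$ and $\hat\delta$.

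**Theorem 1** *Fix $t$. Suppose the network has no $K_t$ minor, and let $\varepsilon\in[0,1]$ and $\gamma\in(0,1)$. Given a placement $S$, a randomized algorithm finds $\alpha\in\mathcal P(\hat\alpha,\varepsilon)$ and $\delta\in\mathcal P(\hat\delta,\varepsilon)$ such that, with high probability,*

$$\alpha^{\mathsf T}x(S)\,\delta\ge(1-\gamma)F(S).$$

*Its running time is $2^{O(\gamma^{-12})}$ times a polynomial in the input size.*

*Proof* For the analysis, draw each sign $b_l$ independently with mean $v^*_{j_l}$. Then $e_i$ is an average of $q$ independent terms. Each has mean $(Dv^*)_i$ and absolute value at most $\mu_i/\tau$. Hence

$$\mathbb E\|e-Dv^*\|_1\le\sum_i\frac{\mu_i}{\tau\sqrt q}\le\gamma.$$

With probability at least $1/2$ over the sample, some sign vector therefore has $\|e-Dv^*\|_1\le2\gamma$. Fix such a sample and sign vector.

We have $1-|a-a'|\ge aa'$ for $a,a'\in[-1,1]$. We also have

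$$e\cdot u^*-\|Dv^*-e\|_1\ge u^{*\mathsf T}Dv^*-4\gamma,\qquad u^{*\mathsf T}Rv^*\le3\gamma.$$

It follows that the solution in step 2 satisfies $\Phi(u,v)\ge\Phi(u^*,v^*)\ge f^*-7\gamma$.

Step 3 preserves the mean of every coordinate. If $i$ and $j$ lie in the same zone, then $\mathbb E[u'_iv'_j]=1-|u_i-v_j|\ge u_iv_j$. Otherwise $\mathbb E[u'_iv'_j]=u_iv_j$. Since $D$ is nonnegative,

$$\mathbb E[u'^{\mathsf T}Dv']\ge u^{\mathsf T}Dv\ge e\cdot u-\|Dv-e\|_1.$$

The expected contribution of $Z$ equals the last sum in $\Phi$, and $R$ contributes at least $-3\gamma$. Thus $\mathbb E f(u',v')\ge f^*-10\gamma$.

The variable $\xi$ has mean zero. The zones are rounded independently, so its variance is at most $\sum_Y\hat\alpha(Y)^2\le\gamma^2$. Hence $\mathbb E|\xi|\le\gamma$. The vector $u''$ satisfies its constraints in (3), and $\|u''-u'\|_\infty\le2|\xi|$. The same statements hold for $v''$. On the cube, $f$ is 2-Lipschitz in each argument for the maximum norm. Step 4 therefore loses at most $8\gamma$ in expectation.

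The nonnegative error $f^*-f(u'',v'')$ has mean at most $18\gamma$, so it is at most $36\gamma$ with probability at least $1/2$. Since $f^*\ge1$, it remains to replace $\gamma$ by $\gamma/36$ and repeat the algorithm. The time bound follows from $q=O(\gamma^{-12})$. □

### 3.3 Placing the Sensors

We use the following consequence of Kawarabayashi and Sidiropoulos [13, Theorem 1.4].

> Given a planar digraph with lengths $y\ge0$ and a number $\gamma>0$, one can sample in polynomial time a set $S$ of arcs with two properties. Each arc $e$ belongs to $S$ with probability $O(y_e\log^2 n/\gamma)$. Whenever $x_{ij}(S)=1$, we have $d_y(i,j)\le\gamma$.

The set $S$ consists of the arcs whose endpoints are not related in their random quasipartition.

**Theorem 2** *Suppose the network is planar, and let $\varepsilon\in[0,1]$ and $\gamma\in(0,1)$. A randomized algorithm finds, with high probability, a placement $S$ with*

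$$|S|=O(\gamma^{-1}k\log^2 n)\qquad\text{and}\qquad F(S)\le(1+\gamma)\,\mathrm{OPT}(k).$$

*Its running time is $2^{O(\gamma^{-12})}$ times a polynomial in the input size.*

*Proof* For a target $z$, let $K_z$ consist of the points of $K$ that satisfy $\alpha^{\mathsf T}x\delta\le z$ for all vertices $\alpha$ and $\delta$ of the two uncertainty polytopes. If $z\ge\mathrm{OPT}(k)$, then $K_z$ is nonempty. We run the ellipsoid method [11] on $K_z$. A query outside $K$ is separated directly. A query $(y,x)\in K$ is handled as follows.

Sample $S$ as above, repeating until $|S|=O(\gamma^{-1}k\log^2n)$. If $x_{ij}(S)=1$, then $x_{ij}\ge1-\gamma$. Hence $x(S)\le x/(1-\gamma)$ entrywise.

Apply Theorem 1 to $S$. Then reoptimize $\alpha$ and $\delta$ in turn, so that both become vertices and their value does not decrease. If $\alpha^{\mathsf T}x\delta>z$, we have found a violated inequality of $K_z$. Otherwise we stop and return $S$, which satisfies

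$$F(S)\le\frac{\alpha^{\mathsf T}x(S)\delta}{1-\gamma}\le\frac{z}{(1-\gamma)^2}.$$

All inequalities have polynomial encoding length. After polynomially many queries, the method either stops with a placement or proves that $K_z$ is empty. We repeat the randomized steps enough times that all calls succeed with high probability.

Let $w$ be the smallest positive product $\hat\alpha_i\hat\delta_j$. Then $\mathrm{OPT}(k)$ is zero or lies in $[w,1]$. Try $z=0$ and $z=w(1+\gamma)^l$ for $l=0,1,\dots$, and use the first target that returns a placement. This placement has $F(S)\le(1+\gamma)(1-\gamma)^{-2}\mathrm{OPT}(k)$. Rescaling $\gamma$ completes the proof. □

## 4 General Networks

Throughout this section the central values are uniform. By (2), it is enough to study $r(S)$.

An instance of *acyclic multicut* is an acyclic digraph $H$, possibly with parallel arcs, and pairs $(s_1,t_1),\dots,(s_p,t_p)$. We assume that $s_i\ne t_i$ and that $s_i$ reaches $t_i$. A *multicut* is a set of arcs meeting every $s_i$–$t_i$ path, for every $i$. A *fractional multicut* assigns lengths in $[0,1]$ to the arcs so that all these paths have length at least one. The *efficiency* of a nonempty arc set $C$ is the fraction of the pairs that it separates, divided by $|C|$.

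Let $h$ be an upper bound on the numbers of arcs and pairs. We may take $h$ larger than any given constant. We use two results of Chuzhoy and Khanna [8], both of which hold for acyclic digraphs.

> (CK1) For every constant $\eta'>0$, minimum multicut cannot be approximated in polynomial time within $2^{\Omega((\log h)^{1-\eta'})}$ unless NP ⊆ ZPP.
>
> (CK2) There are a constant $a_0\in(0,1]$ and arbitrarily large instances whose minimum multicut is at least $h^{a_0}$ times their minimum fractional multicut.

Our network contains many copies of $H$. A contaminant can enter a copy at $s_i$ and leave it at $t_j$. A multicut eliminates the passages with $i=j$, but it may leave all the others. We connect the copies so that passages with $i=j$ lead everywhere, while passages with $i\ne j$ keep the contaminant in a small region.

### 4.1 A Countercurrent Exchanger

Fix $\eta\in(0,1)$, and let $\mathrm{Ent}$ be the binary entropy function. Choose a rational $\theta\in(0,1/4)$ with $\mathrm{Ent}(2\theta)\le\eta/2$. Choose an integer $L$ with $(2L)^{-1/2}\le\theta$, and put $J=L^2$.

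Let $\Omega=\{0,1\}\times[L]$, and call the first coordinate of an element its *color* $\chi$. For $(a,b)\in[L]^2$, consider the transposition of $(0,a)$ and $(1,b)$. List these transpositions in lexicographic order as $\pi_1,\dots,\pi_J$.

The next lemma is essentially Lemma 1 of Czartowski, de Oliveira Junior and Korzekwa [9]. We include a short proof.

**Lemma 3** *Start at a uniformly random element of $\Omega$. Apply $\pi_1,\dots,\pi_J$ in order, each independently with probability $1/2$. The final color equals the initial color with probability at most $\theta$.*

*Proof* Suppose the transposition $(a,b)$ involves the current element. Afterwards the element is $(0,a)$ or $(1,b)$, with equal probability. The next transposition that involves it is $(a,b+1)$ or $(a+1,b)$, respectively, if that index exists. The element therefore follows a fair monotone lattice walk until it leaves $[L]^2$.

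An element starting at $(0,a)$ enters the grid at $(a,1)$. Let $X$ be the number of increments of the first index before the $L$th increment of the second, in an infinite fair walk. The element ends with color 0 exactly when $X\le L-a$. The variable $X$ has mean $L$ and variance $2L$. Averaging over $a$ gives probability

$$\frac{\mathbb E\max\{0,L-X\}}{L}=\frac{\mathbb E|X-L|}{2L}\le\frac1{\sqrt{2L}}.$$

The argument for color 1 is symmetric. □

Put $m=\lceil(J\ln h+1)/\theta^2\rceil$, so that $h\le2^m\le h^{O(1)}$. For $w\in\{0,1\}^m$ and $z\in\Omega^m$, let $\pi_d^wz$ be obtained by applying $\pi_d$ in the coordinates where $w$ is one. Addition of binary words is modulo two.

Suppose we are given words $w_{d,i}\in\{0,1\}^m$ for $d\in[J]$ and $i\in[p]$. Call $z\in\Omega^m$ *good* if, for every choice of indices with $i_d\ne j_d$ for all $d$, the vector

$$\pi_J^{\,w_{J,i_J}+w_{J,j_J}}\cdots\pi_1^{\,w_{1,i_1}+w_{1,j_1}}\,z$$

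has the same color as $z$ in at most $2\theta m$ coordinates.

**Lemma 4** *In time polynomial in $h$, one can find words for which at least half of $\Omega^m$ is good.*

*Proof* Choose the words and $z$ uniformly and independently. For a fixed choice of indices, the $m$ coordinates are independent trials of Lemma 3. By Hoeffding's inequality, the condition fails with probability at most $e^{-2\theta^2m}$. There are at most $h^{2J}$ choices of indices, and $h^{2J}e^{-2\theta^2m}\le1/2$.

The expected number of failing combinations of $z$ and indices is thus at most $|\Omega|^m/2$. There are polynomially many combinations, and each depends on $O(\log h)$ bits of the words. The method of conditional expectations finds suitable words. □

A *state* is a triple $\sigma=(u^0,u^1,z)$ with $u^0,u^1\in\{0,1\}^m$ and $z\in\Omega^m$. There are $Q=(8L)^m$ states. A state is good if its $z$ is good, and $\pi_d^w$ acts on a state through $z$ alone. Define two binary words by

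$$\mathrm{in}(\sigma)_l=u_l^{\chi(z_l)},\qquad\mathrm{out}(\sigma)_l=u_l^{1-\chi(z_l)}.$$

We use two properties of these words.

- **(P1)** For each $z$, every pair of words equals $(\mathrm{in}(\sigma),\mathrm{out}(\sigma))$ for exactly one state $\sigma$ with that $z$.
- **(P2)** If $\sigma$ and $\sigma'$ have the same $u^0,u^1$, then $\mathrm{out}(\sigma')$ agrees with $\mathrm{in}(\sigma)$ in every coordinate where their colors differ.

### 4.2 Construction

Choose a constant integer $B$ with $(8L)^{11}\le2^{\eta B/2}$, and put

$$N=2^{mB},\qquad W=Qh,\qquad\Delta=(2J+2)QW,\qquad P=B\Delta^2.$$

We first build an auxiliary acyclic digraph $\Gamma$.

**Level nodes.** A *label* is a sequence $a=(a_1,\dots,a_B)$ of $m$-bit words. There is a level node $(b,a)$ for every label $a$ and every $b=0,\dots,B$.

**Switches.** There is one switch for each stage $b\in[B]$ and each *context*, meaning a choice of all words except the $b$th. Its inputs are the $2^m$ nodes at level $b-1$ with that context. Its outputs are the $2^m$ nodes at level $b$ with that context.

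The switch has a *state node* $(d,\sigma)$ for each $d=0,\dots,J$ and each state $\sigma$. It also has a *block* $(d,\psi)$ for each $d\in[J]$ and each state $\psi$. A block has one node for each arc of $H$, with an arc from $e$ to $e'$ whenever the head of $e$ is the tail of $e'$. The remaining arcs of the switch are as follows.

1. For each good $\sigma$, the input whose $b$th word is $\mathrm{in}(\sigma)$ has an arc to $(0,\sigma)$.
2. For each block $(d,\psi)$ and each $i\in[p]$, let $\sigma=\pi_d^{w_{d,i}}\psi$. The node $(d-1,\sigma)$ has arcs to the nodes of the block that represent arcs leaving $s_i$. The nodes that represent arcs entering $t_i$ have arcs to $(d,\sigma)$. We call these connections *port* $i$.
3. Each $(J,\sigma)$ has an arc to the output whose $b$th word is $\mathrm{out}(\sigma)$.

**Twins.** Replace every level node and state node by $W$ *twins*, each inheriting all its adjacencies. The twins at level 0 are *sources*, and those at level $B$ are *sinks*. This completes $\Gamma$.

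The total number of blocks is $M=BJQ\,2^{m(B-1)}$. A switch, including its inputs and outputs, has at most

$$2^{m+1}W+(J+1)QW+JQh\le\Delta$$

nodes. Thus all in-degrees and out-degrees are at most $\Delta$, and $\Gamma$ has at most $BN\Delta$ nodes.

**Pipes.** To obtain $G$, replace each node of $\Gamma$ by a directed path with a distinguished *central pipe*. The path has $\Delta$ junctions before this pipe and $\Delta$ after it, except that a source has $P$ before it and a sink has $P$ after it. These groups of $P$ junctions are *heavy*, and all other junctions are *light*.

Each arc of $\Gamma$ becomes a pipe from a junction after the central pipe of its tail to a junction before the central pipe of its head. No junction is used for two such pipes. Then $G$ is acyclic and has maximum degree three.

There are $2NWP$ heavy junctions and at most $2BN\Delta^2=2NP$ light ones. Hence at most $n/W$ junctions are light. Also $h\le n\le h^c$ for a constant $c=c(\eta)$, and $G$ can be built in polynomial time.

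### 4.3 Complexity

**Lemma 5** *Let $\ell$ be a fractional multicut of $H$. Give the central pipe of every copy of an arc $e$ length $y=\ell(e)$, and give all other pipes length zero. Then every junction has at most $n^\eta$ junctions at distance less than one from it.*

*In particular, a multicut $C$ gives $M|C|$ sensors that confine every attack to at most $n^\eta$ junctions.*

*Proof* Consider a path of length less than one that crosses a whole switch. It enters at a good state $\sigma$. In its $d$th block it enters by a port $i_d$ and leaves by a port $j_d$. We must have $i_d\ne j_d$, because every $s_i$–$t_i$ path has length at least one. This passage applies $\pi_d^{w_{d,i_d}+w_{d,j_d}}$ to the state.

Since $\sigma$ is good, (P2) shows that the output word differs from the input word in at most $2\theta m$ coordinates. A given input therefore leads to at most $2^{\mathrm{Ent}(2\theta)m}\le2^{\eta m/2}$ outputs.

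Now fix a starting junction. The first switch, which may be crossed only in part, has $2^m$ outputs. At each later level, paths of length less than one reach at most $2^mN^{\eta/2}$ labels. They therefore visit at most $B2^mN^{\eta/2}$ switches, each with at most $2P\Delta$ junctions. Using $h\le2^m\le Q$, we have for large $h$

$$2B2^mP\Delta=2B^22^m\Delta^3\le2B^2(2J+2)^3Q^{10}\le Q^{11}\le N^{\eta/2}.$$

The number of junctions reached is at most $N^\eta\le n^\eta$. □

**Lemma 6** *We have $r(\emptyset)\ge n^2/5$. From any placement $S$, one can find in polynomial time a nonempty set of arcs of $H$ whose efficiency $\lambda$ satisfies*

$$\frac{r(\emptyset)-r(S)}{n^2}\le\frac1{2h}+\frac{BJ\lambda|S|}{2M}.\tag{4}$$

*Proof* Mark a node of $\Gamma$ if $S$ contains a pipe on its path or a pipe leaving its path. At most $|S|$ nodes are marked. The marked nodes of each block define a set of arcs of $H$. Among the nonempty sets of this kind and the set of all arcs of $H$, take one of largest efficiency $\lambda$. The last candidate ensures that $\lambda\ge1/h$.

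Choose a random *route* as follows. Pick independent uniform labels $a$ and $a'$. For each stage $b$, pick a uniform good $z$. By (P1), there is a unique state $\sigma_b$ with this $z$ such that $\mathrm{in}(\sigma_b)=a_b$ and $\mathrm{out}(\sigma_b)=a'_b$.

At stage $b$, use the switch with context $(a'_1,\dots,a'_{b-1},a_{b+1},\dots,a_B)$. Visit its state nodes $(0,\sigma_b),\dots,(J,\sigma_b)$. Between $(d-1,\sigma_b)$ and $(d,\sigma_b)$, pick a uniform $i\in[p]$ and use port $i$ of the block $(d,\pi_d^{w_{d,i}}\sigma_b)$ for both entry and exit. At every level node and state node, pick a uniform twin. The endpoints of the route are an independent uniform source and sink.

Call the route *broken* if it uses a marked twin, or if it uses port $i$ of a block whose marked arcs separate $s_i$ from $t_i$. If the route is not broken, then every heavy junction of its source reaches every heavy junction of its sink while avoiding $S$.

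At each stage, the context is uniform and independent of $\sigma_b$. By Lemma 4, $\sigma_b$ takes any given value with probability at most $2/Q$. A given port of a given block is therefore used with probability at most

$$2^{-m(B-1)}\cdot\frac2Q\cdot\frac1p=\frac{2BJ}{Mp}.$$

A given level twin is used with probability $1/(NW)$, and a given state twin with probability at most $2BJ/(MW)$. Both quantities are at most $BJ/(Mh)\le BJ\lambda/M$.

A block with $z$ marked nodes has at most $\lambda pz$ separated pairs. By the union bound, the route is broken with probability at most $2BJ\lambda|S|/M$.

There are $(NWP)^2$ pairs consisting of a heavy source junction and a heavy sink junction. This number lies between $n^2/5$ and $n^2/4$. When $S$ is empty no route is broken, so all these pairs are connected, and $r(\emptyset)\ge n^2/5$. In general, at most $n^2BJ\lambda|S|/(2M)$ of them are disconnected.

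Every other connected pair either contains a light junction or lies within the path of a single source or sink. There are at most

$$2n^2/W+nP\le3n^2/W\le n^2/(2h)$$

such pairs. Adding the two bounds gives (4). □

Call $(G,k)$ *$\eta$-confinable* if $G$ is acyclic with maximum degree three, $r(\emptyset)\ge n^2/5$, and some placement of at most $k$ sensors confines every attack to at most $n^\eta$ junctions.

**Theorem 3** *Fix $\eta\in(0,1)$ and a nondecreasing function $g\ge1$ with $g(n)=n^{o(1)}$. Suppose a deterministic polynomial-time algorithm returns, for every sufficiently large $\eta$-confinable instance, a placement $S$ with*

$$|S|\le g(n)\,k\qquad\text{and}\qquad r(\emptyset)-r(S)\ge n^2/g(n).$$

*Then acyclic multicut can be approximated in polynomial time within $O(g(h^c)^2\log h)$. In particular, unless* NP ⊆ ZPP, *no such algorithm exists for $g(n)=2^{(\log n)^{1-\eta}}$.*

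*Proof* Let $\kappa$ be the minimum size of a multicut of $H$. Write $\bar g=g(h^c)$, and take $h$ large enough that $\bar g\le h$. Build $G$ and run the algorithm with each of the budgets $M,2M,\dots,hM$, stopping any run that exceeds its time bound. Apply Lemma 6 to each placement returned, and keep the most efficient set $C$.

By Lemmas 5 and 6, $(G,M\kappa)$ is $\eta$-confinable. For this budget, (4) gives

$$\frac1{\bar g}\le\frac1{2\bar g}+\frac{BJ\lambda\bar g\kappa}{2}.$$

Hence $C$ has efficiency at least $1/(BJ\bar g^2\kappa)$.

Delete $C$, discard the separated pairs, and repeat with the same $h$. The remaining instance always has a multicut of size at most $\kappa$. A round that separates $p''$ of $p'$ remaining pairs deletes at most $BJ\bar g^2\kappa\,p''/p'$ arcs. The fractions $p''/p'$ sum to at most $1+\ln h$, which gives the stated ratio.

For $g(n)=2^{(\log n)^{1-\eta}}$, this ratio is $2^{O((\log h)^{1-\eta})}$. Apply (CK1) with $\eta'=\eta/2$. □

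**Corollary 1** *Fix $\eta\in(0,1)$ and $\varepsilon\in[0,1]$. Unless* NP ⊆ ZPP, *no deterministic polynomial-time algorithm uses at most $2^{(\log n)^{1-\eta}}k$ sensors and guarantees $F(S)\le n^{1-\eta}\,\mathrm{OPT}(k)$. This holds in each of the three robust models, on acyclic networks of maximum degree three with uniform central values.*

*Proof* On an $(\eta/2)$-confinable instance, (2) gives $\mathrm{OPT}(k)\le4n^{\eta/2-1}$. Such an algorithm would achieve $r(S)\le4n^{2-\eta/2}$, whereas $r(\emptyset)\ge n^2/5$. This contradicts Theorem 3 with $\eta/2$ in place of $\eta$. □

There is a simple converse. Let $r^*=\min_{|S|\le k}r(S)$, which we can guess because it is an integer at most $n^2$. Replace each pipe by $r^*$ parallel arcs. For every ordered pair $(i,j)$, add a new node with $k$ parallel arcs to $i$, and require that it be separated from $j$. This instance has a multicut of size at most $2kr^*$.

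Given a $\rho$-approximate multicut, place sensors on the pipes all of whose copies were deleted. Each pair that remains connected must have lost its $k$ new arcs. Hence $|S|\le2\rho k$ and $r(S)\le2\rho r^*$.

Together with Theorem 3, this gives an equivalence for uniform central values. A ratio $n^{1-\eta}$ can be achieved in polynomial time with $n^{o(1)}k$ sensors, for some fixed $\eta>0$, if and only if acyclic multicut has a subpolynomial approximation.

### 4.4 Linear Programming Relaxation

For the relaxation $K$, the obstruction needs no complexity assumption.

**Theorem 4** *For every $\eta\in(0,1)$ there is a $\zeta>0$ with the following property. There are arbitrarily large acyclic networks of maximum degree three, and budgets $k$, such that:*

1. *some $(y,x)\in K$ has $\sum_jx_{ij}\le n^\eta$ for every $i$; and,*
2. *every placement of at most $n^\zeta k$ sensors has $r(S)\ge n^2/5-n^{2-\zeta}$.*

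*Proof* Take an instance from (CK2), with integral optimum $\kappa$ and fractional optimum $\kappa^*\ge1$. Repeatedly delete a set of efficiency greater than $(1+\ln h)/\kappa$, and discard the pairs that it separates. If this separated all pairs, the summation in the proof of Theorem 3 would give a multicut smaller than $\kappa$. So the process stops at a nonempty instance in which every efficiency is at most $(1+\ln h)/\kappa$. This instance still has a fractional multicut of value at most $\kappa^*$.

Build $G$ from it, and set $k=\lceil M\kappa^*\rceil\le2M\kappa^*$. Lemma 5 gives the first claim. Put $\zeta=a_0/(3c)$, so that $n^\zeta\le h^{a_0/3}$. For $|S|\le n^\zeta k$ and large $h$, the right side of (4) is at most

$$\frac1{2h}+BJ(1+\ln h)\,h^{-2a_0/3}\le h^{-a_0/3}\le n^{-\zeta}.$$

This gives the second claim. □

A polynomial increase in the budget is therefore necessary for a polynomial improvement relative to the relaxation. It is also sufficient.

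**Proposition 1** *For any network and any $\rho\ge1$, one can find in polynomial time at most $4(\rho+1)k$ sensors with $r(S)\le(2n/\rho+2)\,r^*$.*

*Proof* Let $(y,x)$ minimize $\sum_{i,j}x_{ij}$ over $K$. Its value is at most $r^*$. Let $U$ be the set of junctions $u$ for which more than $\rho$ junctions $i$ have $d_y(i,u)\le1/4$.

Draw $\vartheta$ uniformly from $[0,1/4]$. Put a sensor on $(u,v)$ if $d_y(U,u)\le\vartheta<d_y(U,v)$. Also put one there if $u\notin U$ and $d_y(i,u)\le\vartheta<d_y(i,v)$ for some $i$. Each pipe $e$ is chosen with probability at most $4(\rho+1)y_e$. Only polynomially many different placements arise, and we take a smallest one.

Suppose a path from $i$ to $j$ avoids the sensors. If it meets $U$, then $d_y(U,j)\le1/4$, so more than $\rho$ junctions $i'$ have $x_{i'j}\ge1/2$. There are at most $2r^*/\rho$ such junctions $j$. If the path avoids $U$, then $x_{ij}\ge3/4$, and there are at most $4r^*/3$ such pairs. The bound follows. □

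## 5 Discussion

For one flow pattern and proportional intervals, the network matters far more to approximability than the uncertainty does. On planar networks, the bilinear worst case can be approximated to any fixed accuracy, and a polylogarithmic increase in the budget gives a nearly optimal robust placement. On general networks, assuming NP ⊄ ZPP, even the central value model has no nontrivial guarantee with a much larger increase. That hardness uses deterministic flow, equal weights and junctions of degree three.

The planar results have limitations. The factor $\log^2 n$ comes entirely from the rounding theorem of [13], and we do not know whether a constant would suffice for product weights. We also do not know whether the bilinear program on planar networks has a fully polynomial approximation scheme. Our dependence on $\gamma$ is too large for direct use, and we have not performed computational experiments. Intervals that are not proportional to the central values, and models with travel times, remain to be studied.

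For general networks, the exponent of the exposure ratio in Corollary 1 is optimal. The exact trade-off between polynomial increases in the budget and in the exposure remains open. Theorem 4 and Proposition 1 bound it from the two sides for the standard relaxation.
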